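# STRONG STATIONARITY WITH ONE SCALAR CONTROL: A SHARP THRESHOLD FOR NONSMOOTH, SEMILINEAR HEAT EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a semilinear heat equation on a bounded Lipschitz domain. The nonlinearity acts pointwise and is globally Lipschitz continuous and directionally differentiable. Meyer and Susu proved that local minimizers are strongly stationary if the controls are unconstrained and the control operator has dense range. We show that rank one can suffice. For a Baire-generic continuous profile $b$, one unconstrained control $u(t)b(x)$ makes every local minimizer strongly stationary, for all such nonlinearities, all source terms and all differentiable objectives. A profile with this property and with concave modulus of continuity $\omega$ exists if and only if $\int_0^{1/2}\omega(\rho)\rho^{-1}|\ln\rho|^{-1/2}\,d\rho=\infty$. If the integral converges, no finite number of profiles with modulus $\omega$ suffices, even for the max-function and quadratic objectives with smooth desired state and desired control.

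**Key words.** Optimal control of PDEs, nonsmooth optimization, strong stationarity, scalar controls, Riesz products

## 1. Introduction

The subject of this paper is the number of controls needed for strong stationarity in the optimal control of
$$\dot y-\Delta y+f(y)=Bu+g,\qquad y(0)=0,$$
where $f:\mathbb R\to\mathbb R$ is globally Lipschitz continuous and directionally differentiable. Every local minimizer is Bouligand (B) stationary, that is, no feasible direction is a direction of descent. Strong stationarity certifies this by a single adjoint state $p$. For $f=-\max\{0,\cdot\}$, its distinguishing feature is the condition $p\ge0$ on the set where the state vanishes.

Meyer and Susu [14, Theorems 5.3 and 6.8] derive strong stationarity when $B$ has dense range. They note in [14, Remark 5.5] that their argument breaks down without this hypothesis. We consider the opposite extreme, $Bu=\sum_{i=1}^m u_i(t)b_i(x)$ with finitely many fixed *profiles* $b_i$. For profiles with a concave modulus of continuity $\omega$, the outcome is decided by the condition
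$$\int_0^{1/2}\frac{\omega(\rho)}{\rho\sqrt{|\ln\rho|}}\,d\rho=\infty. \tag{1.1}$$
If (1.1) holds, there is a single profile with modulus $\omega$ for which all local minimizers are strongly stationary, provided that its scalar control is unconstrained. The profile does not depend on $f$, $g$, the final time or the objective. Further controls may be present and may be subject to arbitrary convex constraints. If (1.1) fails, every finite family of profiles with modulus $\omega$ admits a counterexample. Thus the modulus $|\ln\rho|^{-\gamma}$ is attainable exactly for $\gamma\le1/2$. A generic continuous profile suffices, while finitely many Hölder continuous ones never do.

We briefly review earlier work. The density argument of [14] follows the one for the obstacle problem in [15], and it has been carried over to elliptic, quasilinear and coupled equations [4, 6, 2]. Under control constraints, strong stationarity is known if the active sets satisfy additional conditions [18, 10, 3], and it may fail otherwise [18, 12]. The closest result with a scalar control that we know of is due to Clason, Domínguez Corella and Jauhiainen [5]. They treat a bilevel problem whose nonsmoothness affects only the initial value, and they assume that the minimizer satisfies an observability condition or has a contact set of measure zero. We make no assumption on the minimizer, and the directional derivatives of our control-to-state map need not be dense even in $L^1$. We are not aware of an earlier result of this kind for a control operator of finite rank.

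In place of density, we use short control pulses whose responses have zero mean in time, while their absolute values converge to a prescribed instantaneous source. The kink of $f$ converts these responses into additional sources of one sign. This is related in spirit to the work of Beauchard and Marbach [1], who recover infinitely many lost directions in a controllability problem from one scalar control and a quadratic term. Our pulses exploit the failure of maximal $L^1$-regularity in $L^2(\Omega)$, cf. [13]. The counterexample exploits its validity in a smaller interpolation space, cf. [7]. The profiles are built from the complex Riesz products of Salem and Zygmund [16]. The exponent $1/2$ is familiar from embeddings between spaces of logarithmic smoothness [9].

Section 2 fixes the setting. Section 3 treats profiles for which (1.1) fails, and Section 4 constructs the pulses when it holds. Strong stationarity is proved in Section 5. Section 6 contains the counterexample and the resulting equivalence, Theorem 6.3. It also shows that the positive result does not extend to the nonlocal nonlinearities admitted in [14].

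**Notation.** Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $Q=]0,T[\times\Omega$, and $C$ is a generic constant. We set $H=L^2(\Omega)$, with norm $\|\cdot\|$, scalar product $(\cdot,\cdot)$ and nonnegative cone $H_+$. We abbreviate $L^r(X)=L^r(]0,T[;X)$ and write $\langle\cdot,\cdot\rangle$ for dual pairings between such spaces. The Dirichlet heat semigroup is $e^{t\Delta}$, and
$$(G\xi)(t)=\int_0^te^{(t-s)\Delta}\xi(s)\,ds .$$
A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty[$ with $\omega(0)=0$. The space $C^\omega(\bar\Omega)$ carries the norm
$$\|b\|_\omega=\sup|b|+\sup_{x\ne x'}\frac{|b(x)-b(x')|}{\omega(|x-x'|)} .$$

## 2. Standing Assumptions and Preliminaries

We consider the problem
$$\left.\begin{aligned}\min\quad&J(y,u)\\ \text{s.t.}\quad&\dot y-\Delta y+f(y)=Bu+g,\quad y(0)=0,\quad u\in U_{\rm ad}.\end{aligned}\right\}\tag{P}$$

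**Assumption 2.1.**

1. *$T>0$ and $2\le r<\infty$.*
2. *$f:\mathbb R\to\mathbb R$ is directionally differentiable and Lipschitz continuous with constant $L$.*
3. *$U$ is a separable Hilbert space, $B\in\mathcal L(U,H^{-1}(\Omega))$, $g\in L^r(H^{-1}(\Omega))$, and $U_{\rm ad}\subset L^r(U)$ is convex.*
4. *$J:L^r(H_0^1(\Omega))\times L^r(U)\to\mathbb R$ is Fréchet-differentiable.*

Let $\mathbb W_0^r$ be the space of all $y\in L^r(H_0^1(\Omega))$ with $\dot y\in L^r(H^{-1}(\Omega))$ and $y(0)=0$. Define $\mathbb W_T^{r'}$ in the same way, with the conjugate exponent and zero final value. By maximal parabolic regularity, $G:L^r(H^{-1}(\Omega))\to\mathbb W_0^r$ is an isomorphism. For $\nu\in L^{r'}(H^{-1}(\Omega))$, the equation $-\dot p-\Delta p=\nu$ has a unique solution $p\in\mathbb W_T^{r'}$, which is characterized by
$$\langle p,\xi\rangle=\langle\nu,G\xi\rangle\qquad\forall\,\xi\in L^r(H^{-1}(\Omega)), \tag{2.1}$$
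cf. [14, Lemmas 4.10 and 6.2]. Since $r\ge2$, we have $\mathbb W_0^r\hookrightarrow C([0,T];H)$.

Let $\Phi(t,x,v)$ be measurable, $L$-Lipschitz in $v$, and bounded for $v=0$. By Picard iteration and Gronwall's inequality, the equation $\eta=z-G\Phi(\eta)$ has a unique solution $\eta\in L^r(H)$ for each $z\in L^r(H)$, and $z\mapsto\eta$ is Lipschitz continuous with constant $e^{LT}$. In particular, the state equation has a solution operator $S:L^r(U)\to\mathbb W_0^r$.

Fix $\bar u\in U_{\rm ad}$ and $\bar y=S(\bar u)$. By positive homogeneity,
$$F(v):=f'(\bar y;v)=a\,v-c\,|v|, \tag{2.2}$$
with measurable coefficients $a,c:Q\to[-L,L]$. We denote the solution operator of $\eta=z-GF(\eta)$ by $N:L^r(H)\to L^r(H)$. The next lemma is [14, Theorem 3.2] in our setting.

**Lemma 2.2.** *$S$ is directionally differentiable, and $S'(\bar u;h)=N(GBh)$.*

*Proof.* The difference quotients solve $\eta_\varepsilon=GBh-GF_\varepsilon(\eta_\varepsilon)$, where $F_\varepsilon(v)=(f(\bar y+\varepsilon v)-f(\bar y))/\varepsilon$. For $\eta=N(GBh)$, the above Lipschitz estimate and dominated convergence give
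$$\|\eta_\varepsilon-\eta\|_{L^r(H)}\le C\|F_\varepsilon(\eta)-F(\eta)\|_{L^r(H)}\to0 .$$
Hence $F_\varepsilon(\eta_\varepsilon)\to F(\eta)$ in $L^r(H)$, and so $\eta_\varepsilon\to\eta$ in $\mathbb W_0^r$. □

We write $\mathcal R=\{\alpha(u-\bar u):\alpha>0,\ u\in U_{\rm ad}\}$ for the convex cone of feasible directions, and
$$\ell(\eta,h)=\partial_yJ(\bar y,\bar u)\eta+\partial_uJ(\bar y,\bar u)h .$$

**Definition 2.3.** *The control $\bar u$ is B-stationary if $\ell(S'(\bar u;h),h)\ge0$ for all $h\in\mathcal R$. It is strongly stationary if there are $p\in\mathbb W_T^{r'}$ and $\lambda\in L^{r'}(H)$ such that*
$$-\dot p-\Delta p+\lambda=\partial_yJ(\bar y,\bar u), \tag{2.3a}$$
$$\lambda\,v\ge p\,f'(\bar y;v)\quad\forall\,v\in\mathbb R,\ \text{a.e. in }Q, \tag{2.3b}$$
$$\langle B^*p+\partial_uJ(\bar y,\bar u),h\rangle\ge0\quad\forall\,h\in\mathcal R. \tag{2.3c}$$

Without control constraints, this is the system of [14, Theorem 5.3], except that we do not require unique multipliers. For $f=-\max\{0,\cdot\}$, condition (2.3b) reads $-p\le\lambda\le0$ on $\{\bar y=0\}$.

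Local minimizers are B-stationary by Lemma 2.2. Strong stationarity implies B-stationarity, since for $\eta=S'(\bar u;h)$ we have
$$\ell(\eta,h)=\langle B^*p+\partial_uJ(\bar y,\bar u),h\rangle+\langle\lambda,\eta\rangle-\langle p,F(\eta)\rangle .$$
Our concern is the converse.

## 3. Regular Profiles

For $\zeta:]0,\infty[\to H$ we set $|||\zeta|||=\int_0^\infty\|\zeta(t)\|\,dt$. We introduce the linear space
$$\mathcal M=\Big\{\beta\in H:\int_0^\infty\|\Delta e^{t\Delta}\beta\|\,dt<\infty\Big\}.$$
If $\beta\in\mathcal M$, then $e^{(t-s)\Delta}\beta=\beta+\int_s^t\Delta e^{(t-\sigma)\Delta}\beta\,d\sigma$. For an integrable scalar function $k$, Fubini's theorem therefore yields
$$G(k\beta)(t)=v(t)\beta+\int_0^tv(s)\,\Delta e^{(t-s)\Delta}\beta\,ds,\qquad v(t):=\int_0^tk(s)\,ds. \tag{3.1}$$

**Lemma 3.1.** *Let $A$ be a nonnegative self-adjoint operator in a Hilbert space. If $\beta$ belongs to the spectral subspace of $[\Lambda,e^k\Lambda[$, where $\Lambda>0$ and $k\in\mathbb N$, then*
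$$\int_0^\infty\|Ae^{-tA}\beta\|\,dt\le e\sqrt k\,\|\beta\| .$$

*Proof.* For $k=1$, the integrand is at most $e\Lambda e^{-t\Lambda}\|\beta\|$. In general, split $\beta$ into $k$ orthogonal pieces of this kind and apply the Cauchy–Schwarz inequality. □

Set $\rho_n=\exp(-3\cdot2^n)$ for $n\ge0$. The integral of $\rho^{-1}|\ln\rho|^{-1/2}$ over $[\rho_{n+1},\rho_n]$ is a fixed multiple of $2^{n/2}$. As $\omega$ is monotone,
$$\text{(1.1)}\iff\sum_{n\ge0}2^{n/2}\omega(\rho_n)=\infty. \tag{3.2}$$
The following embedding is of the type studied in [9]. We include its short proof.

**Lemma 3.2.** *If (1.1) fails, then $C^\omega(\bar\Omega)\subset\mathcal M$. In particular, $\mathcal M$ contains all Lipschitz functions.*

*Proof.* Given $b\in C^\omega(\bar\Omega)$, set it to zero where $\operatorname{dist}(x,\partial\Omega)\le2\rho$ and mollify at scale $\rho$. A boundary strip of width $3\rho$ has measure $O(\rho)$. Hence the resulting function $b_\rho\in C_c^\infty(\Omega)$ satisfies
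$$\|b-b_\rho\|\le C(\omega(\rho)+\rho^{1/2}),\qquad\|\nabla b_\rho\|\le C/\rho .$$
Let $\Pi_n$ be the spectral projection of $-\Delta$ for $[\rho_n^{-3},\rho_{n+1}^{-3}[$. Then
$$\|\Pi_nb\|\le\|b-b_{\rho_n}\|+\rho_n^{3/2}\|\nabla b_{\rho_n}\|\le C(\omega(\rho_n)+\rho_n^{1/2}).$$
Only finitely many eigenvalues lie below $\rho_0^{-3}$. Thus Lemma 3.1 with $k=9\cdot2^n$ gives
$$\int_0^\infty\|\Delta e^{t\Delta}b\|\,dt\le C+C\sum_{n\ge0}2^{n/2}\big(\omega(\rho_n)+\rho_n^{1/2}\big),$$
which is finite by (3.2). □

## 4. Rich Profiles

The property that replaces the dense range involves only the linear heat equation.

**Definition 4.1.** *A profile $b\in H$ generates $\varphi\in H_+$ if there are $k_j\in C_c^\infty(]0,\infty[)$ such that $\zeta_j=G(k_jb)$ satisfies*
$$\sup_j|||\zeta_j|||<\infty,\qquad\int_\delta^\infty\|\zeta_j\|\,dt\to0\quad\forall\,\delta>0, \tag{4.1a}$$
$$\int_0^\infty\zeta_j\,dt=0,\qquad\int_0^\infty|\zeta_j|\,dt\rightharpoonup\varphi\quad\text{in }H. \tag{4.1b}$$
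*We call $b$ rich if the functions it generates are dense in $H_+$.*

We first work in one periodic variable. Let $|\cdot|_q$ be the $L^q$-norm of $2\pi$-periodic functions with respect to normalized Lebesgue measure. For a trigonometric polynomial $w$, let $W$ denote the periodic solution of $\partial_tW=\partial_x^2W$ with $W(0)=w$. The next lemma is proved in Appendix A.

**Lemma 4.2.** *If (1.1) holds, there are real trigonometric polynomials $w_j$ with period $2\pi/3^j$ such that*
$$\|w_j\|_\omega\to0,\qquad\int_0^\infty|\partial_tW_j|_1\,dt=1,\qquad\int_0^\infty|\partial_tW_j|_2\,dt\le72 .$$

We regard periodic functions as functions of the first coordinate $x_1$ on $\Omega$. For $\varphi\in C_c^\infty(\Omega)$ we then have $\|\varphi w\|\le C_\varphi|w|_2$. For both Laplacians, the nonzero eigenvalues are bounded away from zero. Hence, for every $\delta>0$,
$$\int_\delta^\infty\|\Delta e^{t\Delta}(\varphi w)\|+\|\varphi\,\partial_tW\|\,dt\le C_{\varphi,\delta}\,|w|_2 . \tag{4.2}$$

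**Lemma 4.3.** *For each $\varphi\in C_c^\infty(\Omega)$ there is a constant $C$ such that all trigonometric polynomials $w$ satisfy*
$$\int_0^\infty\|\Delta e^{t\Delta}(\varphi w)-\varphi\,\partial_tW\|\,dt\le C|w|_2 .$$

*Proof.* By (4.2), it suffices to integrate over $]0,1[$. The function $D(t)=e^{t\Delta}(\varphi w)-\varphi W(t)$ equals $G\xi$, where
$$\xi=2\,\partial_1\varphi\,\partial_xW+(\Delta\varphi)W,\qquad\|\xi(t)\|\le Ct^{-1/2}|w|_2\quad\text{for }t<1 .$$
Generators of analytic semigroups in Hilbert spaces have maximal $L^q$-regularity for $1<q<\infty$, see [8]. With $q=3/2$ we obtain
$$\|\dot D\|_{L^1(]0,1[;H)}\le C\|\xi\|_{L^{3/2}(]0,1[;H)}\le C|w|_2 .\qquad\square$$

**Proposition 4.4 (Existence of rich profiles).** *Let $\omega$ satisfy (1.1). Let $E$ be the closure of the Lipschitz functions in $C^\omega(\bar\Omega)$, or let $E=C(\bar\Omega)$ or $E=H$. Then the rich profiles contain a dense $G_\delta$-subset of $E$.*

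*Proof.* Choose a countable set $\mathcal P$ of nonnegative functions in $C_c^\infty(\Omega)$ which is dense in $H_+$. For $\varphi\in\mathcal P$ and $j\in\mathbb N$, let $O_{\varphi,j}$ be the set of all $b\in E$ for which there is $k\in C_c^\infty(]0,\infty[)$ with $\int k\,dt=0$ such that $\zeta=G(kb)$ satisfies
$$|||\zeta|||<72\,C_\varphi+1,\qquad\int_{1/j}^\infty\|\zeta\|\,dt<\frac1j,\qquad\Big\|\int_0^\infty|\zeta|\,dt-\varphi\Big\|_{H^{-1}(\Omega)}<\frac1j. \tag{4.3}$$
These sets are open, because $|||G(kb)|||\le C\|k\|_{L^1}\|b\|$.

Every $b$ in their intersection is rich. Indeed, $\int_0^\infty\zeta\,dt=(\int k\,dt)(-\Delta)^{-1}b=0$, and a bounded sequence in $H$ that converges in $H^{-1}(\Omega)$ converges weakly in $H$. By Baire's theorem, it remains to show that each $O_{\varphi,j}$ is dense.

*(i) Model pulses.* Take $w_i$ from Lemma 4.2 and put $Z_i=\varphi\,\partial_tW_i$. Then $|||Z_i|||\le72\,C_\varphi$, and $\int_{1/j}^\infty\|Z_i\|\,dt\to0$ as $i\to\infty$ by (4.2). The functions $\int_0^\infty|\partial_tW_i|\,dt$ have mean one, period $2\pi/3^i$, and $|\cdot|_2$-norm at most $72$. They therefore converge weakly to $1$. Consequently, $\int_0^\infty|Z_i|\,dt\to\varphi$ weakly in $H$ and strongly in $H^{-1}(\Omega)$.

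*(ii) Realization.* Let $b_0$ be Lipschitz continuous. Since $\|\varphi w_i\|_E\to0$, there are positive numbers $\varepsilon_i\to0$ with
$$b_i:=b_0+\varepsilon_i^{-1}\varphi w_i\to b_0\quad\text{in }E .$$
Set $\beta_i=\varepsilon_ib_i=\varepsilon_ib_0+\varphi w_i$ and $Y_i(t)=\Delta e^{t\Delta}\beta_i$. Then $\|\beta_i\|\to0$. By Lemmas 3.2 and 4.3, $\beta_i\in\mathcal M$ and $|||Y_i-Z_i|||\to0$.

Choose $v_i\in C_c^\infty(]0,\infty[)$ with $v_i\ge0$ and $\int v_i\,dt=1$, supported so close to zero that the convolution in time satisfies $|||v_i*Y_i-Y_i|||\le1/i$. The control $k_i=\varepsilon_i\dot v_i$ has integral zero, and (3.1) gives $G(k_ib_i)=v_i\beta_i+v_i*Y_i$. Thus
$$|||G(k_ib_i)-Z_i|||\le\|\beta_i\|+1/i+|||Y_i-Z_i|||\to0 .$$
By (i), the pulse $G(k_ib_i)$ satisfies (4.3) for large $i$, so $b_i\in O_{\varphi,j}$. As the Lipschitz functions are dense in $E$, the proof is complete. □

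In particular, a rich profile can be chosen uniformly close to the constant $1$.

## 5. Strong Stationarity

For finite-dimensional problems with complementarity constraints, strong stationarity amounts to stationarity for a relaxed problem [17, 11]. We need the following version of this principle.

**Lemma 5.1.** *Suppose that $\ell(\eta,h)\ge0$ whenever $h\in\mathcal R$, $0\le s\in L^r(H)$, and $\eta\in\mathbb W_0^r$ solves*
$$\dot\eta-\Delta\eta+F(\eta)=Bh+c\,s. \tag{5.1}$$
*Then $\bar u$ is strongly stationary.*

*Proof.* For $\sigma\in L^r(H^{-1}(\Omega))$, let $\pi(\sigma)$ be the infimum of $\ell(\eta,h)$ over all $(\eta,h,\tilde\eta)\in\mathbb W_0^r\times\mathcal R\times L^r(H)$ with
$$\tilde\eta\ge|\eta|,\qquad\dot\eta-\Delta\eta+a\eta-c\tilde\eta-Bh=\sigma .$$
The choice $\eta=N(G\sigma)$, $h=0$, $\tilde\eta=|\eta|$ shows that $\pi(\sigma)\le C\|\sigma\|_{L^r(H^{-1}(\Omega))}$. The hypothesis, with $s=\tilde\eta-|\eta|$, gives $\pi(0)=0$. Adding admissible triples for $\sigma$ and $-\sigma$ shows that $\pi(\sigma)>-\infty$. Since admissible triples can be added and multiplied by positive numbers, $\pi$ is sublinear.

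The Hahn–Banach theorem provides $p\in L^{r'}(H_0^1(\Omega))$ with $\langle p,\cdot\rangle\le\pi$. In particular,
$$\langle p,\dot\eta-\Delta\eta+F(\eta)-Bh\rangle\le\ell(\eta,h)\qquad\forall\,\eta\in\mathbb W_0^r,\ h\in\mathcal R .$$
Taking $\eta=0$ yields (2.3c). Taking $h=0$, we see that the linear functional $\eta\mapsto\ell(\eta,0)-\langle p,\dot\eta-\Delta\eta\rangle$ is bounded below by $\langle p,F(\eta)\rangle\ge-C\|\eta\|_{L^r(H)}$. It is therefore represented by some $\lambda\in L^{r'}(H)$. By (2.1), $p$ belongs to $\mathbb W_T^{r'}$ and solves (2.3a).

The inequality $\langle\lambda,\eta\rangle\ge\langle p,F(\eta)\rangle$ extends by density to all $\eta\in L^r(H)$. Testing it with characteristic functions and their negatives gives (2.3b). □

For $\tau\in]0,T[$, we write $\zeta^\tau$ for the function on $]0,T[$ that vanishes for $t\le\tau$ and equals $\zeta(t-\tau)$ for $t>\tau$.

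**Lemma 5.2.** *Let $\zeta_j$ satisfy (4.1), and let $\mathcal G\subset L^1(H)$ be countable. There is a subsequence along which, for almost all $\tau\in]0,T[$ and all $\xi\in\mathcal G$,*
$$\langle\xi,\zeta_j^\tau\rangle\to0,\qquad\langle\xi,|\zeta_j^\tau|\rangle\to(\xi(\tau),\varphi).$$

*Proof.* Extend $\xi$ by zero and set $d_j(\tau)=\int_0^\infty\|\xi(\tau+t)-\xi(\tau)\|\,\|\zeta_j(t)\|\,dt$. Continuity of translations and (4.1a) imply
$$\int_0^Td_j(\tau)\,d\tau\le\int_0^\infty\|\xi(\cdot+t)-\xi\|_{L^1(\mathbb R;H)}\,\|\zeta_j(t)\|\,dt\to0 .$$
Along a diagonal subsequence, $d_j(\tau)\to0$ almost everywhere for every $\xi\in\mathcal G$. At such $\tau$ we may replace $\xi(\tau+t)$ by $\xi(\tau)$ in both pairings, and (4.1b) gives the claim. □

**Theorem 5.3 (Strong stationarity with one free scalar control).** *Let Assumption 2.1 hold. Suppose that there is $u_0\in U$ such that $b=Bu_0\in H$ is rich and*
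$$u+k\,u_0\in U_{\rm ad}\qquad\forall\,u\in U_{\rm ad},\ k\in L^r(]0,T[). \tag{5.2}$$
*Then every B-stationary control, and hence every local minimizer of* (P), *is strongly stationary.*

*Proof.* Let $\bar u$ be B-stationary. We verify the hypothesis of Lemma 5.1.

*(i) Reformulation.* Let $p_0\in\mathbb W_T^{r'}$ solve $-\dot p_0-\Delta p_0=\partial_yJ(\bar y,\bar u)$. For $\sigma\in L^r(H)$ and $\eta=N(GBh+G\sigma)$, identity (2.1) gives
$$\ell(\eta,h)=\ell(GBh,h)+\langle p_0,\sigma\rangle-\langle p_0,F(\eta)\rangle. \tag{5.3}$$
Consider the linear space $\mathcal Z=\{G(kb):k\in L^r(]0,T[)\}$. By (5.2), $\pm ku_0\in\mathcal R$. Hence B-stationarity and (5.3) with $\sigma=0$ imply
$$|\ell(G(kb),ku_0)|\le C\|G(kb)\|_{L^r(H)} .$$
By the Hahn–Banach theorem, there is $\mu\in L^{r'}(H)$ with $\ell(G(kb),ku_0)=\langle\mu,G(kb)\rangle$ for all $k$.

Let $\mathcal A$ be the set of all $(\xi,\gamma)\in L^r(H)\times\mathbb R$ such that
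$$\langle\mu,z\rangle-\langle p_0,F(N(z+\xi))\rangle+\gamma\ge0\qquad\forall\,z\in\mathcal Z. \tag{5.4}$$
This set is closed. B-stationarity in the directions $h+ku_0\in\mathcal R$ shows that
$$\big(GBh,\ \ell(GBh,h)\big)\in\mathcal A\qquad\forall\,h\in\mathcal R. \tag{5.5}$$

*(ii) The source created by a pulse.* Let $\mathcal P$ be a countable dense subset of $H_+$ consisting of functions generated by $b$, and let $\{\psi_i\}$ be an orthonormal basis of $H$. For each $\varphi\in\mathcal P$, apply Lemma 5.2 to the functions $\mu$, $ap_0$, $cp_0$, $a\psi_i$ and $c\psi_i$. In view of (2.2), we obtain a set $\mathcal T\subset]0,T[$ of full measure with the following property. For all $\tau\in\mathcal T$ and $\varphi\in\mathcal P$, the selected pulses satisfy
$$\langle\mu,\zeta_j^\tau\rangle\to0,\qquad\langle p_0,F(\zeta_j^\tau)\rangle\to-(p_0(\tau),c(\tau)\varphi), \tag{5.6}$$
and the bounded sequence $M_j:=\int_0^TF(\zeta_j^\tau)\,dt$ converges weakly in $H$ to $-c(\tau)\varphi$. By scaling the pulses, the same holds for positive multiples of elements of $\mathcal P$.

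For $\psi\in H$, define $(K_\tau\psi)(t)=e^{(t-\tau)\Delta}\psi$ for $t>\tau$, and $(K_\tau\psi)(t)=0$ otherwise. We claim that
$$GF(\zeta_j^\tau)\to-K_\tau(c(\tau)\varphi)\quad\text{in }L^r(H). \tag{5.7}$$
Both sides vanish for $t\le\tau$. For $t>\tau$ and $0<\delta<t-\tau$, we have
$$\begin{aligned}\|GF(\zeta_j^\tau)(t)-e^{(t-\tau)\Delta}M_j\|\le{}&L\,|||\zeta_j|||\sup_{0\le s\le\delta}\|e^{(t-\tau-s)\Delta}-e^{(t-\tau)\Delta}\|_{\mathcal L(H)}\\&+2L\int_\delta^\infty\|\zeta_j(s)\|\,ds .\end{aligned}$$
The semigroup is norm continuous at positive times. Letting $j\to\infty$ and then $\delta\to0$ shows that the left-hand side tends to zero. Since $e^{(t-\tau)\Delta}$ is compact, the convergence in (5.7) holds for every $t$. The bound $\|GF(\zeta_j^\tau)(t)\|\le L|||\zeta_j|||$ and dominated convergence prove the claim.

*(iii) Adding one source.* Define
$$\Gamma(\tau,\varphi)=\big(K_\tau(c(\tau)\varphi),\ (p_0(\tau),c(\tau)\varphi)\big)\in L^\infty(H)\times\mathbb R .$$
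For $\tau$ and $\varphi$ as in (ii), we show that
$$(\xi,\gamma)\in\mathcal A,\ \ \xi\in L^\infty(H)\quad\Longrightarrow\quad(\xi,\gamma)+\Gamma(\tau,\varphi)\in\mathcal A. \tag{5.8}$$
Let $z\in\mathcal Z$. Then $z+\zeta_j^\tau\in\mathcal Z$. Writing $N(z+\zeta_j^\tau+\xi)=\zeta_j^\tau+v_j$, we have
$$v_j=z+\xi-GF(\zeta_j^\tau+v_j).$$
Since $z+\xi\in L^\infty(H)$, Gronwall's inequality and (4.1a) show that $v_j$ is bounded in $L^\infty(H)$. By (2.2), the remainder
$$R_j:=F(\zeta_j^\tau+v_j)-F(\zeta_j^\tau)-F(v_j)$$
satisfies $|R_j|\le2L\min\{|\zeta_j^\tau|,|v_j|\}$. Hence $\|R_j(t)\|\le C\min\{\|\zeta_j^\tau(t)\|,1\}$. This bound tends to zero in measure by (4.1a), so $R_j\to0$ in $L^r(H)$. Together with (5.7), this gives
$$v_j=N\big(z+\xi-GF(\zeta_j^\tau)-GR_j\big)\to N\big(z+\xi+K_\tau(c(\tau)\varphi)\big)\quad\text{in }L^r(H).$$
Inequality (5.4), applied to $z+\zeta_j^\tau$, reads
$$\langle\mu,z+\zeta_j^\tau\rangle-\langle p_0,F(v_j)+F(\zeta_j^\tau)+R_j\rangle+\gamma\ge0 .$$
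Passing to the limit with the help of (5.6) proves (5.8).

*(iv) Superposition.* Let $\mathcal C\subset L^r(H)\times\mathbb R$ be the closed convex cone generated by the elements $\Gamma(\tau,\varphi)$ with $\tau\in\mathcal T$ and $\varphi\in\mathcal P$. Since $GBh\in L^\infty(H)$, we may start from (5.5) and apply (5.8) finitely many times. As $\mathcal A$ is closed, it follows that
$$\big(GBh,\ \ell(GBh,h)\big)+\mathcal C\subset\mathcal A\qquad\forall\,h\in\mathcal R .$$
By density of $\mathcal P$, the cone $\mathcal C$ contains $\Gamma(\tau,\varphi)$ for all $\tau\in\mathcal T$ and $\varphi\in H_+$.

Now let $0\le s\in L^r(H)$. The map $(\tau,\psi)\mapsto K_\tau\psi$ is continuous with values in $L^r(H)$, and $p_0\in L^{r'}(H)$. Hence $\tau\mapsto\Gamma(\tau,s(\tau))$ is Bochner integrable. Its values lie in $\mathcal C$ almost everywhere, and therefore
$$\int_0^T\Gamma(\tau,s(\tau))\,d\tau=\big(G(cs),\ \langle p_0,cs\rangle\big)\in\mathcal C .$$
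Thus $(GBh+G(cs),\ \ell(GBh,h)+\langle p_0,cs\rangle)\in\mathcal A$. Taking $z=0$ in (5.4) and using (5.3) with $\sigma=cs$, we find $\ell(\eta,h)\ge0$ for the solution of (5.1). Lemma 5.1 completes the proof. □

**Remark 5.4.** The proof in [14] rests on the density of the directional derivatives in $\mathbb W_0^r$, see [14, Lemma 5.2]. For $U=\mathbb R$, they are not even dense in $L^1(Q)$. Indeed, take $0\ne q\in C_c^\infty(Q)$ with $(q(t),b)=0$ for all $t$. Every $\eta=S'(\bar u;h)$ satisfies
$$\int_Q(-\dot q-\Delta q)\,\eta+q\,F(\eta)\,dx\,dt=0 .$$
This relation is preserved under convergence in $L^1(Q)$, but $\eta=N(Gq)$ violates it.

**Remark 5.5.** The set on which the kink is attained need not be small. Let $f=-\max\{0,\cdot\}$. If $g=0$ and $\bar u$ vanishes on $]0,t_0[$, then $\{\bar y=0\}$ contains $]0,t_0[\times\Omega$. With $\bar u=0$ and a suitable smooth $g$, it can be any relatively closed subset of $Q$.

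## 6. Sharpness

### 6.1. Regular profiles

We now take $U=\mathbb R^m$, $U_{\rm ad}=L^r(U)$ and $Bu=\sum_iu_ib_i$, and consider
$$\left.\begin{aligned}\min\quad&\frac12\int_Q|y-y_d|^2\,dx\,dt+\frac\alpha2\int_0^T|u-u_d|^2\,dt\\ \text{s.t.}\quad&\dot y-\Delta y-\max\{0,y\}=\sum_{i=1}^mu_i(t)\,b_i,\quad y(0)=0.\end{aligned}\right\}\tag{P$_m$}$$

**Theorem 6.1 (Counterexample).** *Let $b_1,\dots,b_m\in\mathcal M$, $T>0$, $\alpha>0$ and $2\le r<\infty$ be arbitrary. Then there are $y_d\in C^\infty(\bar Q)$ and $u_d\in C^\infty([0,T];\mathbb R^m)$ such that $\bar u=0$, with state $\bar y=0$, is the unique global minimizer of* (P$_m$) *and is not strongly stationary. More precisely, there is a nonempty open subset of $Q$ on which every solution $p\in\mathbb W_T^{r'}$ of*
$$-\dot p-\Delta p-\chi p=-y_d,\qquad\chi:Q\to[0,1]\ \text{measurable}, \tag{6.1}$$
*is negative almost everywhere.*

*Proof.* *(i) Choice of the data.* Let $V=\operatorname{span}\{b_1,\dots,b_m\}$, and write $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. Since $V$ has finite dimension, there is $\varepsilon>0$ such that $\int_{\Omega'}|\beta|\,dx\le\frac14\|\beta\|_1$ whenever $\beta\in V$ and $|\Omega'|\le\varepsilon$. Choose $\psi\in C_c^\infty(\Omega)$ with $|\psi|\le1$, $|\{\psi\ne1\}|\le\varepsilon$, and $\psi=-1$ on some open ball $\Omega_0$. Then
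$$\int_\Omega\psi\,|\beta|\,dx\ge\tfrac12\|\beta\|_1\qquad\forall\,\beta\in V. \tag{6.2}$$
As $V$ is a finite-dimensional subspace of $\mathcal M$, the function
$$\kappa(t)=\sup\{\|\Delta e^{t\Delta}\beta\|_1:\beta\in V,\ \|\beta\|_1\le1\}$$
is integrable. Fix $0<\delta<\min\{T,1/8\}$ with $\int_0^\delta\kappa\,dt\le1/8$. Let $\theta\in C^\infty([0,T])$ be nonincreasing, positive on $[0,\delta[$, and zero on $[\delta,T]$. Define
$$p_*(t,x)=\theta(t)\psi(x),\qquad y_d=\dot p_*+\Delta p_*+\tfrac12p_*,\qquad u_d=\alpha^{-1}B^*p_* .$$

*(ii) Optimality.* Let $u$ be any control and $y=S(u)$. Test the state equation with $p_*$ and use $\max\{0,y\}=(y+|y|)/2$. This gives
$$J(y,u)-J(0,0)=\frac12\int_Q|y|^2\,dx\,dt+\frac\alpha2\int_0^T|u|^2\,dt+\frac12\int_Qp_*|y|\,dx\,dt. \tag{6.3}$$
It suffices to show that the last integral is nonnegative. Put $v(t)=\int_0^tBu\,ds\in V$. By (3.1),
$$y(t)-v(t)=\int_0^t\Delta e^{(t-s)\Delta}v(s)\,ds+\int_0^te^{(t-s)\Delta}\max\{0,y(s)\}\,ds .$$
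Write $[\xi]=\int_0^T\theta(t)\|\xi(t)\|_1\,dt$. The heat semigroup is contractive in $L^1(\Omega)$, and $\theta$ is nonincreasing with support $[0,\delta]$. Fubini's theorem therefore yields
$$[y-v]\le\tfrac18[v]+\tfrac18[y]\le\tfrac14[v]+\tfrac18[y-v].$$
Hence $[y-v]\le\frac27[v]$. By (6.2),
$$\int_Qp_*|y|\,dx\,dt\ge\int_Q\theta\psi|v|\,dx\,dt-[y-v]\ge\big(\tfrac12-\tfrac27\big)[v]\ge0 .$$

*(iii) Sign of the adjoint state.* Let $p$ solve (6.1). Then $q=p-p_*$ satisfies
$$q(t)=\int_t^Te^{(s-t)\Delta}\big(\chi q+(\chi-\tfrac12)p_*\big)(s)\,ds .$$
The Picard iterates for this equation, started at zero, converge to $q$ in $L^{r'}(H)$. They all satisfy the pointwise bound $\theta/2$ in absolute value. This follows by induction, since the semigroup is contractive in $L^\infty(\Omega)$ and $\int_t^T\theta\,ds\le\delta\,\theta(t)\le\theta(t)/2$. Hence $|q|\le\theta/2$, and
$$p\le-\theta/2<0\quad\text{a.e. in }]0,\delta[\times\Omega_0 .$$
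Strong stationarity would require $-p\le\lambda\le0$ almost everywhere in $Q$. This implies both $p\ge0$ and (6.1) for some $\chi$, which is impossible. □

**Remark 6.2.** The pair $p=p_*$, $\chi=1/2$ satisfies (6.1) and the gradient equation $B^*p=\alpha u_d$. Neither this fact nor step (iii) uses the regularity of the profiles. Define $y_d$ and $u_d$ by the same formulas for a rich profile. Then $\bar u=0$ still satisfies this Clarke-type system, but Theorem 5.3 shows that it is not a local minimizer. Theorem 5.3 thus excludes candidates which the weaker system admits.

Combining the results so far gives the threshold announced in the introduction.

**Theorem 6.3 (Sharp threshold).** *For every bounded Lipschitz domain $\Omega$ and every modulus $\omega$, the following are equivalent:*

1. *Condition (1.1) holds.*
2. *There is $b\in C^\omega(\bar\Omega)$ with the following property. For $U=\mathbb R$, $Bu=ub$, $U_{\rm ad}=L^r(U)$, and all $T,r,f,g,J$ as in Assumption 2.1, every local minimizer of* (P) *is strongly stationary.*
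3. *There are $m\in\mathbb N$, $b_1,\dots,b_m\in C^\omega(\bar\Omega)$, $T,\alpha>0$ and $2\le r<\infty$ such that, for all smooth $y_d$ and $u_d$, every global minimizer of* (P$_m$) *is strongly stationary.*

*If these statements hold, the profiles in statement 2 contain a dense $G_\delta$-subset of the closure of the Lipschitz functions in $C^\omega(\bar\Omega)$.*

*Proof.* By Proposition 4.4 and Theorem 5.3, statement 1 implies statement 2 and the final assertion. Statement 3 follows from statement 2 with $m=1$. If statement 1 fails, then $C^\omega(\bar\Omega)\subset\mathcal M$ by Lemma 3.2, and Theorem 6.1 rules out statement 3. □

### 6.2. Nonlocal nonlinearities

The abstract theory in [14] also admits maps $f:H\to H$ that do not act pointwise. Condition (2.3b) then becomes
$$(\lambda(t),v)\ge(p(t),f'(\bar y(t);v))\qquad\forall\,v\in H_0^1(\Omega),\ \text{for a.a. }t\in]0,T[. \tag{6.4}$$
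For this larger class, finite rank never suffices, however rough the profiles are.

**Proposition 6.4.** *Let $U=\mathbb R^m$, $U_{\rm ad}=L^r(U)$, $g=0$, and let $B\in\mathcal L(U,H^{-1}(\Omega))$ be arbitrary. There are a globally Lipschitz continuous, directionally differentiable $f:H\to H$ and a convex quadratic $J$ such that the unique global minimizer of* (P) *admits no multipliers satisfying (2.3a) and (6.4).*

*Proof.* Choose $q\in C_c^\infty(\Omega)$ with $B^*q=0$ and $\|q\|=1$. Set
$$f(y)=\big((\Delta q,y)-|(q,y)|\big)\,q,\qquad J(y,u)=\int_0^T\tfrac12|u|^2-(q,y)\,dt .$$
For every state, $\sigma=(q,y)$ solves $\dot\sigma=|\sigma|$ with $\sigma(0)=0$, and so it vanishes. Thus $\bar u=0$ is the unique global minimizer, $\bar y=0$, and $f'(\bar y;\cdot)=f$.

Suppose that $p$ and $\lambda$ satisfy (2.3a) and (6.4). Adding (6.4) for $v=q$ and $v=-q$ gives $(p(t),q)\ge0$. Let $\eta\in\mathbb W_0^r$ solve $\dot\eta-\Delta\eta+f(\eta)=q$. Then $(q,\eta(t))=e^t-1$, and therefore
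$$0>\partial_yJ(0,0)\eta=\langle p,\dot\eta-\Delta\eta\rangle+\langle\lambda,\eta\rangle\ge\langle p,q\rangle\ge0,$$
a contradiction. □

## Appendix A. Riesz Products with a Prescribed Modulus of Continuity

*Proof of Lemma 4.2.* *(i) Building blocks.* For $n\ge0$, put $m=2^n$ and $I_n=\{m+1,\dots,2m\}$. These index sets are pairwise disjoint. Following the device of [16], define
$$P_n(x)=\operatorname{Im}\prod_{\nu\in I_n}\Big(1+\frac{\mathrm i}{\sqrt m}\cos(3^\nu x)\Big).$$
Every partial product has absolute value at most $(1+1/m)^{m/2}\le\sqrt e$. Since $18<e^3$, it follows that
$$|P_n|\le\sqrt e,\qquad|P_n'|\le3\cdot9^m\le3\cdot2^{-m}/\rho_n. \tag{A.1}$$
The frequencies of the product are $\sum_{\nu\in I_n}\epsilon_\nu3^\nu$ with $\epsilon_\nu\in\{-1,0,1\}$, and such representations of integers are unique. Hence $P_n$ has mean zero, and its frequencies have absolute values in $[3^{m+1},3^{2m+1}[$. Moreover,
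$$\frac1{2\pi}\int_0^{2\pi}P_n(x)\cos(3^\nu x)\,dx=\begin{cases}\frac12\,2^{-n/2},&\nu\in I_n,\\0,&\nu\in\mathbb N\setminus I_n.\end{cases} \tag{A.2}$$
Lemma 3.1 for the periodic Laplacian, with $\Lambda=9^{m+1}$ and $k=3m$, gives
$$\int_0^\infty|\partial_x^2e^{t\partial_x^2}P_n|_2\,dt\le e^{3/2}\sqrt{3m}\le8\cdot2^{n/2}. \tag{A.3}$$

*(ii) Summation.* Set $\alpha_n=\omega(\rho_n)-\omega(\rho_{n+1})\ge0$. Then $\sum_{n\ge k}\alpha_n=\omega(\rho_k)$, and so
$$\sum_{k\ge0}2^{k/2}\omega(\rho_k)\le4\sum_{n\ge0}2^{n/2}\alpha_n .$$
By (3.2), the last series diverges. For $j\in\mathbb N$, choose $n_j\ge j$ with $s_j:=\sum_{n=j}^{n_j}2^{n/2}\alpha_n\ge j$, and put
$$\tilde w_j=\sum_{n=j}^{n_j}\alpha_nP_n .$$
This polynomial has period $2\pi/3^j$, and $|\tilde w_j|\le\sqrt e\,\omega(\rho_0)$.

Let $\rho=|x-x'|>0$. If $\rho_n>\rho$, concavity gives $\alpha_n\rho/\rho_n\le\omega(\rho_n)\rho/\rho_n\le\omega(\rho)$. Thus (A.1) yields
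$$|\tilde w_j(x)-\tilde w_j(x')|\le2\sqrt e\sum_{\rho_n\le\rho}\alpha_n+3\sum_{\rho_n>\rho}2^{-2^n}\omega(\rho)\le7\,\omega(\rho).$$
Consequently, $\|\tilde w_j\|_\omega$ is bounded independently of $j$.

*(iii) Normalization.* Let $j\le n\le n_j$ and $\nu\in I_n$. Testing with $\cos(3^\nu x)$ and using (A.2), we find that the periodic heat flow $\tilde W_j$ of $\tilde w_j$ satisfies
$$|\partial_t\tilde W_j(t)|_1\ge\tfrac12\,\alpha_n2^{-n/2}\,9^\nu e^{-9^\nu t}.$$
The integral of the right-hand side over $[9^{-\nu},2\cdot9^{-\nu}]$ is at least $\alpha_n2^{-n/2}/9$, because $(e^{-1}-e^{-2})/2>1/9$. These intervals are disjoint, and $I_n$ has $2^n$ elements. Together with (A.3), this shows that
$$\sigma_j:=\int_0^\infty|\partial_t\tilde W_j|_1\,dt\ge\frac{s_j}9,\qquad\int_0^\infty|\partial_t\tilde W_j|_2\,dt\le8s_j .$$
Since $s_j\to\infty$, the polynomials $w_j=\tilde w_j/\sigma_j$ have all the required properties. □
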